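\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}

\newcommand{\N}{\mathcal{N}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\SW}{\textup{SW}}
\newcommand{\nul}{\mathsf{null}}
\newcommand{\seek}{\mathsf{seek}}
\newcommand{\avoid}{\mathsf{avoid}}

\title{Strategyproof Matching of Roommates and Rooms\\ Beyond Binary Valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We study deterministic mechanisms that place $2n$ agents in $n$ double rooms under Leontief utilities, where an agent's utility is the smaller of her values for her roommate and her room. Hosseini, Narang, and Roy showed that when all values are $0$ or $1$, a strategyproof mechanism can maximize social welfare. We show that this fails as soon as one more value is allowed. With values $0$, $1$, and $1+\varepsilon$ and $n\geq 78$ rooms, the best strategyproof welfare guarantee tends to $1/6$ as $\varepsilon\to0$. More generally, for every $n\ge 78$ and every value set $V$ containing $0$ and at least two positive numbers, the best guarantee is exactly the infimum of $y/(x+5\sup V)$ over all $x<y$ in $V$, and a serial dictatorship attains it. The impossibility assumes neither Pareto optimality nor non-bossiness. It follows from a near-dictatorship theorem: under any strategyproof mechanism with a positive guarantee, one agent can claim any member of a group of bounded size as her roommate, in all but a bounded number of rooms, as long as the remaining agents report zero values.
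\end{abstract}

\section{Introduction}

In the roommates problem of Gale and Shapley~\cite{GS62}, agents are paired according to their preferences over one another. Chan et al.~\cite{Chan16} added preferences over rooms, so that an outcome specifies both who lives together and where. Since these preferences are private, a basic question is how much social welfare a mechanism can guarantee while giving no agent a reason to lie.

\paragraph{Leontief Utilities and Binary Values.}
Hosseini, Narang, and Roy~\cite{HNR24} studied this question when a roommate and a room are complements: an agent's utility is the minimum of her two values. They settled two extreme cases. If values are arbitrary nonnegative numbers, no deterministic strategyproof mechanism guarantees a positive fraction of the optimal welfare. If values are $0$ or $1$, a deterministic strategyproof mechanism attains the optimum.

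\paragraph{A Third Value.}
Many natural ways of eliciting preferences lie between these extremes. A housing office may let students mark an option as unacceptable, acceptable, or preferred, or rate it from $0$ to $5$. Even a student whose preferences are essentially binary may like one acceptable room slightly more than another. One might hope that the binary result degrades gradually, so that values in $\{0,1,1+\varepsilon\}$ cost only an $O(\varepsilon)$ fraction of the welfare. The impossibility argument of~\cite{HNR24} leaves this open, since on these values it only excludes guarantees above $2/(2+\varepsilon)$.

In this paper, we determine the best deterministic strategyproof guarantee for every value set that contains $0$ and at least two positive numbers, provided there are at least $78$ rooms. It is never more than $1/5$.

\subsection{Our Contribution}

Let $V\subseteq\mathbb{R}_{\ge0}$ be the set of values that agents may hold and report, with $0\in V$. Put $H=\sup V$ and
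\[
\alpha(V)=\inf\left\{\frac{y}{x+5H}\;:\;x,y\in V,\ x<y\right\},
\]
with $\alpha(V)=0$ if $H=\infty$. A mechanism is $\alpha$-\SW{} if it always achieves at least an $\alpha$ fraction of the maximum social welfare. Our main result is the following, and Table~\ref{tab:results} lists some cases.

\begin{theorem}\label{thm:main}
Let $0\in V$, $|V|\ge3$, and $n\ge78$. Under Leontief utilities with values in $V$, a deterministic strategyproof $\alpha$-\SW{} mechanism for $2n$ agents and $n$ rooms exists if and only if $\alpha\le\alpha(V)$.
\end{theorem}

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{@{}lccc@{}}
\toprule
\textbf{Value set} & \textbf{Earlier upper bound} & \textbf{Best SP ratio} & \textbf{Polytime SP}\\
& \cite{HNR24} & (Thm.~\ref{thm:main}) & (Thm.~\ref{thm:poly})\\
\midrule
$\{0,1\}$ & $1$ & $1^{*}$ & $1/3^{*}$\\
$\{0,1,1+\varepsilon\}$, $0<\varepsilon\le\frac16$ & $2/(2+\varepsilon)$ & $(1+\varepsilon)/(6+5\varepsilon)$ & $1/(6+5\varepsilon)$\\
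$\{0\}\cup[1,\rho]$, $\rho>1$ & $2/(1+\rho)$ & $1/(1+5\rho)$ & $1/(1+5\rho)$\\
$\{0,1,\dots,K\}$, $K\ge2$ & $2/(1+K)$ & $1/(5K)$ & $1/(1+5K)$\\
\bottomrule
\end{tabular}
\caption{Welfare guarantees of deterministic strategyproof (SP) mechanisms under Leontief utilities. Our exact ratios hold for each $n\ge78$. Starred entries are from~\cite{HNR24}. In the last three rows, the earlier upper bound is what the four-agent instance of~\cite{HNR24} gives when misreports are confined to the value set.}
\label{tab:results}
\end{table}

\paragraph{Impossibility.}
Adding a single value arbitrarily close to $1$ lowers the best guarantee from $1$ to about $1/6$. This is the fraction that any maximal collection of positive-welfare triples already achieves on binary instances~\cite{HNR24}. The loss is caused by incentives alone. Our bound allows unlimited running time, whereas without strategyproofness a $0.559$ fraction is achievable in polynomial time for all values~\cite{HNR24,TW23}.

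\paragraph{A Near-Dictator.}
The main step is a structural theorem for strategyproof mechanisms that return positive welfare whenever this is possible (Theorem~\ref{thm:near}). Such a mechanism need not be Pareto optimal. It may also be bossy, meaning that an agent can change the assignments of others without changing her own. In fact, it need not have a dictator (Proposition~\ref{prop:example}). We show that for $|V|\ge3$ and $n\ge5$ it nevertheless has an agent $a$ with the following power. Take any $k$ other agents, where $n\ge k(2^{k-1}-1)+3$, and let everyone else report zero values. Then, whatever these $k$ agents report, $a$ can obtain any one of them as her roommate in any room outside a fixed set of at most $k(2^{k-1}-1)$ rooms.

\paragraph{Matching Mechanisms.}
We prove that every Pareto optimal matching is $\alpha(V)$-\SW{} (Theorem~\ref{thm:po}). Hence serial dictatorship with indifferences attains the bound, and it can be run in time $O^*(4^n)$ (Theorem~\ref{thm:lex}).\footnote{$O^*$ suppresses factors polynomial in the input size.} A polynomial-time serial dictatorship guarantees at least $\frac56\alpha(V)$, and it guarantees $\alpha(V)$ when $V=\{0\}\cup[1,\rho]$ with $\rho>1$ (Theorem~\ref{thm:poly}). These positive results hold for all $n$.

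\subsection{Related Work}

The closest work is~\cite{HNR24}, whose model we adopt. Our final hard instance has the shape of their tight example for maximal matchings, in which one triple blocks three others. The new point is that no strategyproof mechanism with a positive guarantee can avoid it. Our two mechanisms are small adaptations of theirs. For additive utilities, Chan et al.~\cite{Chan16} approximate welfare without incentive constraints, and Leng and Roy~\cite{LR25} study the stability and strategyproofness of serial dictatorship and of trading algorithms.

Nearly equal values are known to hurt truthful mechanisms in other settings. Dughmi and Ghosh~\cite{DG10} and Chen, Gravin, and Lu~\cite{CGL11} show that deterministic mechanisms lose a factor of $2$ in weighted bipartite matching. Babaioff, Ezra, and Feige~\cite{BEF20} ask how robust mechanisms for dichotomous valuations are, and prove a factor-$2$ loss for unit-demand agents with values in $\{0\}\cup[1,1+\varepsilon]$. In those problems agents compete for objects. Here the agents are also the objects, and our proof depends on this.

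Our structural theorem is in the tradition of Gibbard~\cite{Gib73} and Satterthwaite~\cite{Sat75}. We use the option sets (menus) of Barber\`a and Peleg~\cite{BP90}. Lemma~\ref{lem:control} adapts the familiar two-voter argument in which the top two alternatives are interchanged~\cite{Sen01,ACS03}. Root and Ahn~\cite{RA20} analyze constrained allocation through the two-agent mechanisms obtained by fixing all other reports, as we do. They show that group strategyproof and Pareto efficient roommate mechanisms for strict preferences are sequential dictatorships. Their theorem does not bound approximation ratios in our setting, because we have only individual strategyproofness, no Pareto efficiency, and a restricted domain with many ties.

\section{Model}

There is a set $\N$ of $2n$ agents and a set $\R$ of $n$ rooms. A \emph{triple} consists of two distinct agents and a room. A \emph{matching} is a set of $n$ pairwise disjoint triples, so every agent is matched, as in~\cite{HNR24}. Any set of disjoint triples extends to a matching. A \emph{bundle} for agent $i$ is a pair $(j,r)\in(\N\setminus\{i\})\times\R$. She receives it in a matching that contains the triple $(i,j,r)$.

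\paragraph{Types and Utilities.}
Fix a set $V\subseteq\mathbb{R}_{\ge0}$ containing $0$ and some positive number. Let $H=\sup V$ and $L=\inf(V\setminus\{0\})$. A \emph{type} of agent $i$ is a pair of functions $v_i:\N\setminus\{i\}\to V$ and $\widehat v_i:\R\to V$. Her Leontief utility for a bundle is
\[
u_i(j,r)=\min\{v_i(j),\widehat v_i(r)\}\in V,
\]
and $u_i(\mu)$ is her utility for the bundle she receives in $\mu$. A \emph{profile} lists a type for each agent.

\paragraph{Social Welfare.}
The social welfare of $\mu$ is $\SW(\mu)=\sum_i u_i(\mu)$. The matching $\mu$ is $\alpha$-\SW{} if $\SW(\mu)\ge\alpha\,\SW(\mu')$ for all matchings $\mu'$. It is \emph{Pareto optimal} if no matching raises some agent's utility without lowering another's.

\paragraph{Mechanisms.}
A mechanism, for given $n$ and $V$, maps each profile to a matching. All mechanisms in this paper are deterministic. A mechanism is $\alpha$-\SW{} if its output always is.

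\begin{definition}
A mechanism is \emph{strategyproof} if at no profile can an agent raise her utility by reporting another type with values in $V$. It is \emph{nontrivial} if its output has positive welfare whenever some matching does.
\end{definition}

Every $\alpha$-\SW{} mechanism with $\alpha>0$ is nontrivial.

\section{Social Welfare Guarantees}

We first set incentives aside and show that Pareto optimality alone secures the ratio $\alpha(V)$.

\begin{theorem}\label{thm:po}
Under Leontief utilities with values in $V$, every Pareto optimal matching is $\alpha(V)$-\SW{}.
\end{theorem}

\begin{proof}
Write $\alpha=\alpha(V)$. We may assume $H<\infty$, and we have $\alpha\le1/5$. Let $\mu$ be Pareto optimal and let $\mu^*$ maximize welfare. For a set $P$ of disjoint triples, let $w(P)$ be the total utility that its agents get from these triples. Call a triple \emph{positive} if one of its agents has positive utility for it.

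Form a bipartite graph with the positive triples of $\mu$ on the left and those of $\mu^*$ on the right. Join two triples if they have an agent or a room in common. Consider a connected component with left side $P$ and right side $P^*$. It suffices to prove $w(P)\ge\alpha\,w(P^*)$, so we may assume $w(P^*)>w(P)$.

The triples of $P^*$ and the positive triples of $\mu$ outside $P$ are pairwise disjoint. Extend them to a matching $\mu'$. Then $\SW(\mu')>\SW(\mu)$, so by Pareto optimality some agent $i$ has $u_i(\mu')<u_i(\mu)$. Her triple in $\mu$ is positive and is not kept in $\mu'$, so it lies in $P$. Put $y=u_i(\mu)$, $p=|P|\geq1$, and $q=|P^*|$.

Each left vertex has degree at most $3$, and the component has at least $p+q-1$ edges. Hence $q\le2p+1$. There are two cases.
\begin{itemize}
\item If $i$ belongs to a triple of $P^*$, put $x=u_i(\mu^*)=u_i(\mu')<y$. Then $w(P^*)\le x+(2q-1)H\le x+(4p+1)H$.
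\item Otherwise, the triple of $i$ in $\mu^*$ is not positive, so her triple in $\mu$ has degree at most $2$. Then $q\le2p$ and $w(P^*)\le4pH$. Put $x=0$.
\end{itemize}
In both cases $x<y$ are in $V$ and $w(P^*)\le(x+5H)+4H(p-1)$. By the definition of $\alpha$, we have $y\ge\alpha(x+5H)$, and every positive member of $V$ is at least $5H\alpha$. Therefore
\[
w(P)\ge y+5H\alpha(p-1)\ge\alpha\,w(P^*).\qedhere
\]
\end{proof}

\section{Strategyproof Mechanisms}

We now prove that for $|V|\ge3$ and $n\ge78$ no strategyproof mechanism exceeds $\alpha(V)$. We then give mechanisms that attain or approach this ratio.

\subsection{Impossibility Results}

Given the reports of the other agents, the \emph{menu} of an agent is the set of bundles that she can obtain by some report. Menus are nonempty. Strategyproofness says that at every profile, each agent receives a bundle of maximum utility on her menu. We use this fact throughout. The type $\nul$ assigns value $0$ to every agent and room.

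\begin{theorem}[Near-dictatorship]\label{thm:near}
Let $|V|\ge3$ and $n\ge5$, and write $e_k=k(2^{k-1}-1)$. Every nontrivial strategyproof mechanism has an agent $a$ with the following property. For every $k\ge1$ with $n\ge e_k+3$ and every set $T\subseteq\N\setminus\{a\}$ of size $k$, there is a set $G$ of at least $n-e_k$ rooms such that the menu of $a$ contains $T\times G$ whenever all agents outside $T\cup\{a\}$ report $\nul$.
\end{theorem}

The set $G$ does not depend on the reports of the agents in $T$. This lets us choose those reports after $G$, which gives the welfare bound.

\begin{theorem}\label{thm:upper}
Let $|V|\ge3$ and $n\ge78$. No strategyproof mechanism is $\alpha$-\SW{} for any $\alpha>\alpha(V)$.
\end{theorem}

\begin{proof}
Consider a strategyproof $\alpha$-\SW{} mechanism with $\alpha>0$. It is nontrivial. Since $e_5=75$, Theorem~\ref{thm:near} applies to any set $T=\{b_1,\dots,b_5\}$ of agents other than $a$. Pick $r_1\in G$ and two further rooms $r_2,r_3$. Take $x,y,z\in V$ with $x<y$ and $z>0$, and define a profile as follows, with all unlisted values equal to $0$.
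\begin{itemize}[itemsep=0pt]
\item Agent $a$ has value $y$ for $b_1$ and $r_1$, and value $x$ for $b_2$ and $r_2$.
\item Agent $b_2$ has value $z$ for $a$ and $r_2$.
\item Agents $b_1$ and $b_3$ have value $z$ for each other and for $r_3$.
\item Agents $b_4$ and $b_5$ have value $z$ for each other and for $r_1$.
\end{itemize}
The unique best bundle of $a$ is $(b_1,r_1)$. It is on her menu, so she receives it. Then $b_2$ is not with $a$, agents $b_1$ and $b_3$ are apart, and $b_4$ and $b_5$ are not in $r_1$. The welfare is therefore $y$. A matching containing $(a,b_2,r_2)$, $(b_1,b_3,r_3)$, and $(b_4,b_5,r_1)$ has welfare $x+5z$. Thus $\alpha\le y/(x+5z)$, and taking the infimum gives $\alpha\le\alpha(V)$.
\end{proof}

The rest of this subsection proves Theorem~\ref{thm:near}. Fix a strategyproof mechanism and values $0<\ell<h$ in $V$. Besides $\nul$, we use the following types, again with all unlisted values equal to $0$.
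\begin{itemize}
\item For bundles $p=(j,r)$ and $q=(j',r')$, the type $[p,q]$ gives value $h$ to $j$ and $r$, value $\ell$ to $j'$ if $j'\ne j$, and value $\ell$ to $r'$ if $r'\ne r$. Its unique best bundle is $p$, and its bundles of positive utility are exactly those in $\{j,j'\}\times\{r,r'\}$. We allow $p=q$ and write $[p]$ for $[p,p]$.
\item The type $\seek_a$ gives value $h$ to agent $a$ and to all rooms.
\item The type $\avoid_a$ gives value $h$ to all agents except $a$ and to all rooms.
\end{itemize}

\paragraph{Overview of the Proof.}
Two roommates must agree on a room, which is a public decision. We show that one of them controls this decision. We then limit what the controlled agent can do to the controller's menu. She may be able to shut the controller out of all the rooms they could share. Short of that, she can remove at most one of these rooms for each other roommate. Finally, we activate the agents of $T$ one at a time. We show that control never changes hands and that $a$ is never shut out, so only boundedly many rooms are lost.

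\subsubsection{Two Agents}

Fix agents $a$ and $b$ and a \emph{context}, that is, a report for each of the other agents. We write $(\sigma,\tau)$ for the profile in which $a$ reports $\sigma$ and $b$ reports $\tau$, and we write $A_a(\tau)$ and $A_b(\sigma)$ for their menus. A room is \emph{shareable} if $a$ and $b$ are placed in it together at some $(\sigma,\tau)$. Let $Q$ be the set of shareable rooms.

\begin{observation}\label{obs:top}
If $r\in Q$ and $(a,r)$ is the unique best bundle of $\tau$, then $(b,r)\in A_a(\tau)$. The same holds with $a$ and $b$ interchanged.
\end{observation}

\begin{proof}
Since $r\in Q$, we have $(a,r)\in A_b(\sigma)$ for some $\sigma$. At $(\sigma,\tau)$, agent $b$ receives $(a,r)$.
\end{proof}

For $r\in Q$, let $C_a(r)$ be the following statement: for every type $\sigma$ whose unique best bundle is $(b,r)$, every bundle in $A_b(\sigma)$ has room $r$. Define $C_b(r)$ symmetrically.

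\begin{definition}
Agent $a$ \emph{controls} $b$ in the given context if $|Q|\ge3$ and $C_a(r)$ holds for all $r\in Q$.
\end{definition}

\begin{lemma}\label{lem:control}
If $|Q|\ge3$, then $a$ controls $b$ or $b$ controls $a$.
\end{lemma}

\begin{proof}
We claim that for distinct $r,r'\in Q$, exactly one of $C_a(r)$ and $C_b(r')$ holds. Put $\sigma_0=[(b,r),(b,r')]$ and $\tau_0=[(a,r'),(a,r)]$. By Observation~\ref{obs:top}, $(b,r')\in A_a(\tau_0)$. So $a$ has positive utility at $(\sigma_0,\tau_0)$, and the two agents share $r$ or $r'$. The claim is unchanged if we interchange $a$ with $b$ and $r$ with $r'$, so assume that they share $r$. Then $C_b(r')$ fails. Moreover $(a,r')\notin A_b(\sigma_0)$, since otherwise $b$ would receive it.

Let $\tau$ be any type with unique best bundle $(a,r')$. By Observation~\ref{obs:top} again, the agents share $r$ or $r'$ at $(\sigma_0,\tau)$, and we have just excluded $r'$. Hence
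\begin{equation}\label{eq:force}
(b,r)\in A_a(\tau)\quad\text{for every $\tau$ with unique best bundle $(a,r')$.}
\end{equation}
Now let $\sigma$ have unique best bundle $(b,r)$, and suppose that some $q\in A_b(\sigma)$ has a room other than $r$. The type $\tau=[(a,r'),q]$ has value $0$ for $r$. By~\eqref{eq:force}, the agents share $r$ at $(\sigma,\tau)$. So $b$ has utility $0$, although $q$ is on her menu and has positive utility. This contradiction proves $C_a(r)$, and hence the claim.

Given $r_1,r_2\in Q$, choose $r_3\in Q$ different from both. Each of $C_a(r_1)$ and $C_a(r_2)$ is equivalent to the failure of $C_b(r_3)$. Thus $C_a$ holds everywhere on $Q$ or nowhere on $Q$. In the second case, the claim shows that $C_b$ holds everywhere on $Q$.
\end{proof}

Say that a type $\tau$ of $b$ \emph{expels} $a$ if no bundle in $A_a(\tau)$ has its room in $Q$. Since menus are nonempty, this cannot happen when $Q=\R$.

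\begin{lemma}\label{lem:expel}
Suppose that $a$ controls $b$.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item For every $\tau$, either $\{b\}\times Q\subseteq A_a(\tau)$ or $\tau$ expels $a$.
\item If some type expels $a$, then $\avoid_a$ expels $a$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Suppose that $(j,r)\in A_a(\tau)$ with $r\in Q$. If $a$ reports $[(b,r),(j,r)]$ against $\tau$, she has positive utility, so she is in room $r$. By control, $b$ is in $r$ as well. Hence $(b,r)\in A_a(\tau)$. Now take any $r'\in Q$. If $a$ reports $[(b,r'),(b,r)]$ against $\tau$, she has positive utility, so she is with $b$. By control, $b$ is in $r'$. Hence $(b,r')\in A_a(\tau)$.

(ii) Let $\tau$ expel $a$, fix $r\in Q$, and put $\sigma=[(b,r)]$. At $(\sigma,\tau)$, agent $b$ is in $r$ and $a$ is not. So $A_b(\sigma)$ contains a bundle without $a$, and the two agents are apart at $(\sigma,\avoid_a)$. Thus $(b,r)\notin A_a(\avoid_a)$, and (i) shows that $\avoid_a$ expels $a$.
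\end{proof}

The next lemma limits the power of $b$ to keep $a$ from a third agent.

\begin{lemma}\label{lem:veto}
Let $j\notin\{a,b\}$ and $B\subseteq\R$. Suppose that $\{b\}\times B\subseteq A_a(\tau)$ for every $\tau$, and that $\{j\}\times B\subseteq A_a(\nul)$. Then:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $\{j\}\times B\subseteq A_a(\avoid_a)$.
\item If $r\in B$ and $(j,r)\notin A_a(\tau)$ for some $\tau$, then $(j,r)\notin A_a(\seek_a)$.
\item There is at most one $r\in B$ with $(j,r)\notin A_a(\seek_a)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $r\in B$, put $\sigma_r=[(j,r),(b,r)]$. At $(\sigma_r,\tau)$, agent $a$ receives $(j,r)$ if it is on her menu and $(b,r)$ otherwise. So she is always in room $r$, and
\begin{equation}\label{eq:apart}
(j,r)\in A_a(\tau)\iff\text{$a$ and $b$ are apart at $(\sigma_r,\tau)$.}
\end{equation}
Let $g_r\in A_b(\sigma_r)$ be the bundle of $b$ at $(\sigma_r,\nul)$. At that profile $a$ receives $(j,r)$, so $g_r$ involves neither $a$ nor $r$.

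(i) Since $g_r$ is on the menu of $b$, the agents are apart at $(\sigma_r,\avoid_a)$. Apply~\eqref{eq:apart}.

(ii) The hypothesis gives $(a,r)\in A_b(\sigma_r)$, so the agents are together at $(\sigma_r,\seek_a)$. Apply~\eqref{eq:apart}.

(iii) Suppose that $r\ne r'$ are two such rooms. Let $\sigma$ give value $h$ to $j$, $r$, and $r'$, value $\ell$ to $b$, and value $0$ to everything else. At $(\sigma,\seek_a)$, agent $a$ receives $(b,r)$ or $(b,r')$. By symmetry assume that it is $(b,r)$, so that $(a,r)\in A_b(\sigma)$.

Put $\tau=[(a,r),g_{r'}]$, a type with value $0$ for $r'$. At $(\sigma_{r'},\tau)$, the bundle $g_{r'}$ is on the menu of $b$. So $b$ has positive utility and is not in $r'$. By~\eqref{eq:apart}, $(j,r')\in A_a(\tau)$. Now consider $(\sigma,\tau)$. Agent $b$ receives her unique best bundle $(a,r)$, which leaves $a$ with utility $\ell$. But $(j,r')$ is on the menu of $a$ and has utility $h>\ell$, a contradiction.
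\end{proof}

\subsubsection{Three Agents}

Control is defined relative to a context, so a third agent might be able to reverse it. The following condition rules this out.

\begin{lemma}\label{lem:three}
Let $a,b,c$ be distinct agents, fix the reports of all other agents, and let $G$ be a set of at least three rooms. Suppose that every room in $G$ is shareable for $a$ and $b$ whatever $c$ reports, and is shareable for $a$ and $c$ whatever $b$ reports. Then, whatever $c$ reports, $b$ does not control $a$, and $a$ controls $b$.
\end{lemma}

\begin{proof}
Suppose that $b$ controls $a$ for some report of $c$. Take distinct $r,r'\in G$, and let $b$ report $[(a,r)]$. Then every bundle on the menu of $a$ has room $r$.

View the same menu from the pair $a,c$, with this report of $b$ as part of the context. It contains a bundle in the shareable room $r$, but it does not contain $(c,r')$. By Lemma~\ref{lem:expel}(i), $a$ does not control $c$ in this context. By Lemma~\ref{lem:control}, $c$ controls $a$.

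Let $c$ switch to $[(a,r')]$. Now every bundle on the menu of $a$ has room $r'$. However, $b$ still reports $[(a,r)]$, and $r$ is still shareable for $a$ and $b$. So $(b,r)$ is on that menu by Observation~\ref{obs:top}, a contradiction. Hence $b$ never controls $a$, and Lemma~\ref{lem:control} completes the proof.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:near}}

Assume now that the mechanism is also nontrivial. If an agent reports $[p]$ and all others report $\nul$, she must receive $p$. Therefore
\begin{equation}\label{eq:full}
\text{when all other agents report $\nul$, an agent's menu contains all her bundles.}
\end{equation}

\paragraph{Choosing the Agent.}
Write $i\to j$ if $i$ controls $j$ in the context where all others report $\nul$. In this context every room is shareable, by~\eqref{eq:full}. So Lemma~\ref{lem:control} gives $i\to j$ or $j\to i$ for each pair.

Suppose that $i\to j$, and let $m$ be a third agent. Keep all agents other than $i$ and $j$ at $\nul$. By Lemma~\ref{lem:expel}(i), the menu of $i$ contains $\{j\}\times\R$ whatever $j$ reports. By~\eqref{eq:full} and Lemma~\ref{lem:veto}(ii) and (iii), there are $n-1$ rooms $r$ such that this menu contains $(m,r)$ whatever $j$ reports. These rooms are thus shareable for $i$ and $m$ whatever $j$ reports.

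Suppose there is a cycle $i\to j\to m\to i$, and keep all agents outside it at $\nul$. From $i\to j$ we get $n-1$ rooms that are shareable for $i$ and $m$ whatever $j$ reports. From $j\to m$ we get $n-1$ rooms that are shareable for $j$ and $i$ whatever $m$ reports. At least $n-2\ge3$ rooms have both properties. By Lemma~\ref{lem:three}, $m$ does not control $i$, a contradiction.

Keeping one arrow for each pair gives a tournament without directed triangles, which is transitive. Hence some agent $a$ satisfies $a\to b$ for all $b\ne a$. We show that this agent has the required property.

\paragraph{The Induction.}
Fix $k$ and $T$ as in the theorem. For $S\subseteq T$, an \emph{$S$-profile} is a list $t$ of reports of the agents other than $a$ in which everyone outside $S$ reports $\nul$. Let $A(t)$ be the resulting menu of $a$. Let $t_S^+$ and $t_S^-$ be the $S$-profiles in which all members of $S$ report $\seek_a$ and $\avoid_a$, respectively. Define
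\[
G_s=\{r\in\R:\ T\times\{r\}\subseteq A(t)\text{ for every $S\subseteq T$ with $|S|\le s$ and every $S$-profile $t$}\}.
\]
We prove the following two statements for $s=0,1,\dots,k$.
\begin{enumerate}[leftmargin=4em]
\item[$(\mathrm{I}_s)$] $|G_s|\ge n-\sum_{i=1}^s\binom ki(k-i)$.
\item[$(\mathrm{II}_s)$] $T\times\R\subseteq A(t_S^-)$ for every $S\subseteq T$ with $|S|=s$.
\end{enumerate}
Since $\sum_{i=1}^k\binom ki(k-i)=e_k$, statement $(\mathrm I_k)$ proves the theorem. Both statements hold for $s=0$ by~\eqref{eq:full}.

Let $1\le s\le k$, assume both statements for $s-1$, and write $G=G_{s-1}$. Then $|G|\ge n-e_k\ge3$. In Steps 1--3, $S$ is an arbitrary subset of $T$ of size $s$. By the definition of $G$,
\begin{equation}\label{eq:drop}
T\times G\subseteq A(t)\quad\text{for every $S$-profile $t$ in which some member of $S$ reports $\nul$.}
\end{equation}
For $b\in S$, each $S$-profile gives a context for the pair $a,b$. By~\eqref{eq:drop}, all rooms of $G$ are shareable for $a$ and $b$ in every such context.

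\paragraph{Step 1: $a$ controls each $b\in S$ in the context given by any $S$-profile.}
If $s=1$, this is the relation $a\to b$. If $s\ge2$, pick $c\in S\setminus\{b\}$. Changing the reports of $b$ and $c$ in an $S$-profile gives another $S$-profile. So Lemma~\ref{lem:three} applies to $a,b,c$ and $G$.

\paragraph{Step 2: $(\mathrm{II}_s)$ holds.}
Pick $b\in S$ and take the context given by $t_S^-$. By $(\mathrm{II}_{s-1})$, the menu of $a$ contains $T\times\R$ when $b$ reports $\nul$. So all rooms are shareable for $a$ and $b$, and no type of $b$ expels $a$. By Step 1 and Lemma~\ref{lem:expel}(i), the menu of $a$ contains $\{b\}\times\R$ whatever $b$ reports. Lemma~\ref{lem:veto}(i) with $B=\R$ then gives $\{j\}\times\R\subseteq A(t_S^-)$ for every $j\in T\setminus\{b\}$ as well.

\paragraph{Step 3: $S\times G\subseteq A(t)$ for every $S$-profile $t$.}
Call an $S$-profile $t$ \emph{closed} if no bundle in $A(t)$ has its room in $G$. By Step 1 and Lemma~\ref{lem:expel}(i), it suffices to show that no $S$-profile is closed.

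Suppose that $t$ is closed, and let $b\in S$. Then $A(t)$ does not contain $\{b\}\times G$, so the report of $b$ expels $a$ by Lemma~\ref{lem:expel}(i). By Lemma~\ref{lem:expel}(ii), replacing that report with $\avoid_a$ gives another closed $S$-profile. Doing this for each member of $S$ in turn shows that $t_S^-$ is closed. This contradicts Step 2.

\paragraph{Step 4: $(\mathrm I_s)$ holds.}
Let $r\in G\setminus G_s$. There are a set $S\subseteq T$ of size $s$, an $S$-profile $t$, and an agent $j\in T$ with $(j,r)\notin A(t)$. By Step 3, $j\notin S$.

For every $b\in S$, in the context given by any $S$-profile, Step 3 and~\eqref{eq:drop} supply the hypotheses of Lemma~\ref{lem:veto} for this $j$ and $B=G$. By part (ii) of that lemma, we can replace the reports of the members of $S$ with $\seek_a$, one at a time, while $(j,r)$ stays off the menu of $a$. Thus $(j,r)\notin A(t_S^+)$. By part (iii), for each pair $(S,j)$ at most one room of $G$ has this property. There are $\binom ks(k-s)$ pairs with $|S|=s$ and $j\in T\setminus S$. Hence $|G\setminus G_s|\le\binom ks(k-s)$, which gives $(\mathrm I_s)$ and completes the proof. \qed

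\begin{remark}
The exceptional rooms cannot be removed from Theorem~\ref{thm:near}. Appendix~\ref{app:example} gives a nontrivial strategyproof mechanism that has no dictator and for which $G\ne\R$ is unavoidable for some $T$ of size two.
\end{remark}

\subsection{A Strategyproof Mechanism with the Optimal Ratio}

The bound of Theorem~\ref{thm:upper} is attained by serial dictatorship with indifferences~\cite{Sve94}.

\paragraph{Overview of Mechanism.}
Number the agents $1,\dots,2n$. Let $X_0$ be the set of all matchings, and let $X_i$ be the set of maximizers of $u_i$ in $X_{i-1}$. The \emph{lexicographic mechanism} returns a member of $X_{2n}$, chosen by any deterministic rule. It differs from the Welfare Set Reduction mechanism of~\cite{HNR24} only in that $X_0$ is not restricted to the matchings of maximum welfare.

\begin{theorem}\label{thm:lex}
For every $V$ and $n$, the lexicographic mechanism is strategyproof and $\alpha(V)$-\SW{}. It can be implemented in time $O^*(4^n)$.
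\end{theorem}

\begin{proof}
The set $X_{i-1}$ does not depend on the report of agent $i$, and the output always lies in it. A truthful report gives $i$ her maximum utility over $X_{i-1}$, so the mechanism is strategyproof. The output maximizes $(u_1,\dots,u_{2n})$ lexicographically. It is therefore Pareto optimal, and Theorem~\ref{thm:po} gives the guarantee.

For the running time, order the rooms. For each set $Y$ of $2m$ agents, store an assignment of $Y$ to the first $m$ rooms with the lexicographically largest utility vector, counting $0$ for agents outside $Y$. Adding a fixed vector preserves lexicographic order. So the entry for $Y$ is found by trying each pair $\{i,j\}\subseteq Y$ in room $m$, together with the entry for $Y\setminus\{i,j\}$. There are at most $4^n$ entries.
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lex} together prove Theorem~\ref{thm:main}.

\subsection{A Polynomial Time Strategyproof Mechanism}

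Little is lost by insisting on polynomial time. The following \emph{passing mechanism} extends the L/T Serial Dictatorship of~\cite{HNR24} from binary to general values. The agents are called in a fixed order. An agent who is still unmatched considers the bundles formed by another unmatched agent and an empty room. If one of them has positive utility, she takes a best one. Otherwise she passes and remains available to later agents. At the end, the chosen triples are extended to a matching by a fixed rule.

\begin{theorem}\label{thm:poly}
Let $H<\infty$. The passing mechanism is strategyproof, runs in polynomial time, and is $\frac{L}{L+5H}$-\SW{}. This ratio is at least $\frac56\alpha(V)$, and it equals $\alpha(V)$ if $V=\{0\}\cup[1,\rho]$ with $\rho>1$.
\end{theorem}

\begin{proof}
The running time is clear. Nothing before an agent's turn depends on her report. If she is unmatched at her turn, her final bundle is one of those available then, and a truthful report gives her a best one. So the mechanism is strategyproof.

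Let $\mu^*$ maximize welfare. Every positive triple of $\mu^*$ meets a chosen triple, since otherwise an agent with positive utility for it would have passed while it was available. Charge each positive triple of $\mu^*$ to the first chosen triple that it meets.

Consider a triple chosen by agent $i$ with utility $y\ge L$. At most three triples are charged to it. If there are at most two, their welfare is at most $4H$. If there are three, one of them contains $i$ and was available at her turn. Then $u_i(\mu^*)\le y$, so their welfare is at most $y+5H$. The guarantee follows from $y/(y+5H)\ge L/(L+5H)$.

Taking $x=0$ in the definition of $\alpha(V)$ gives $\alpha(V)\le L/(5H)\le\frac65\cdot\frac{L}{L+5H}$. For $V=\{0\}\cup[1,\rho]$, every ratio in that definition is at least $1/(1+5\rho)$, and this value is approached by taking $x=1$ and $y\downarrow1$.
\end{proof}

\section{Concluding Remarks}

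For Leontief utilities and at least $78$ rooms, we determined the best deterministic strategyproof welfare guarantee for every value set that contains $0$ and at least two positive values. It is $\alpha(V)\le1/5$, a guarantee that every Pareto optimal matching already meets. The optimal mechanism of~\cite{HNR24} thus depends on agents being exactly indifferent among their acceptable options.

The drop also depends on exact strategyproofness, as Babaioff et al.~\cite{BEF20} observe in their setting. For values in $\{0\}\cup[1,1+\varepsilon]$, one can round all positive values to $1$ and run the binary mechanism. This is $1/(1+\varepsilon)$-\SW{}, and no lie multiplies an agent's utility by more than $1+\varepsilon$.

Several questions remain. We do not know whether Theorem~\ref{thm:main} holds for all $n\ge3$. Our hard instance has only six agents with nonzero values, so it does not exclude a better ratio when an additive loss is allowed, and it says nothing about value sets without $0$. It would also be interesting to know whether randomized mechanisms that are strategyproof in expectation suffer a similar drop.

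\appendix

\section{A Mechanism without a Dictator}\label{app:example}

A \emph{dictator} is an agent who receives one of her best bundles at every profile. The following example shows that Theorem~\ref{thm:upper} cannot be obtained by proving that nontrivial strategyproof mechanisms have dictators.

\begin{proposition}\label{prop:example}
For $|V|\ge3$ and $n\ge5$, there is a nontrivial strategyproof mechanism without a dictator. For this mechanism and some $T$ of size two, every set $G$ satisfying Theorem~\ref{thm:near} omits a room.
\end{proposition}

\begin{proof}
Number the agents $1,\dots,2n$, fix distinct rooms $r_1,r_2$, and let $p=(3,r_1)$, a bundle of agent $1$. An agent is \emph{active} if she reports positive utility for some bundle. Agent $2$ \emph{objects} if her report has $u_2(1,r_1)>u_2(4,r_2)$. The mechanism distinguishes four cases.
\begin{enumerate}[label=(\Alph*)]
\item Agent $1$ is inactive. The first active agent, if there is one, receives a best bundle. The matching is completed using only her report, in such a way that agent $1$ does not receive $p$ if agent $2$ objects. This is possible because an objecting agent $2$ is the first active agent. If nobody is active, a fixed matching is returned.
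\item Agent $1$ is active and has a best bundle other than $p$. She receives such a bundle, and the whole matching depends only on her report.
\item The unique best bundle of agent $1$ is $p$, and $(2,r_1)$ is a best bundle among the rest. If agent $2$ objects, agents $1$ and $2$ share $r_1$. Otherwise agent $1$ receives $p$ and agent $2$ receives $(4,r_2)$.
\item The unique best bundle of agent $1$ is $p$, and (C) does not apply. Using only her report, choose a best bundle $q$ among the rest. Then $u_1(q)>u_1(2,r_1)$. Since $r_1$ is her most valued room, $q$ does not involve agent $2$. Agent $1$ receives $q$ if agent $2$ objects, and $p$ otherwise. Agent $2$ receives a bundle that avoids agent $1$ and the agents and rooms of $p$ and $q$, chosen using only the report of agent $1$.
\end{enumerate}
In (C) and (D), the matching is completed using only the reports of agents $1$ and $2$. Whenever someone is active, some agent has positive utility, so the mechanism is nontrivial.

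If agent $2$ objects, agent $1$ cannot obtain $p$, and a truthful report gives her a best bundle among the rest. Otherwise a truthful report gives her a best bundle overall. A truthful agent $2$ receives a best bundle in (A) and a best one of her two possible bundles in (C). She cannot affect her bundle in (B) or (D). Any other agent affects the outcome only when no earlier agent is active, and then a truthful report gives her a best bundle. So the mechanism is strategyproof.

An agent $i\ne1$ has the single bundle $(1,r_2)$ on her menu when agent $1$ reports $[(i,r_2)]$. So $i$ is not a dictator, and taking $T=\{1\}$ shows that $i$ is not the agent of Theorem~\ref{thm:near}. When agent $2$ reports $[(1,r_1)]$, the bundle $p$ is off the menu of agent $1$. So agent $1$ is not a dictator either, and for $T=\{2,3\}$ we must have $r_1\notin G$.
\end{proof}

\end{document}
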